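\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Forward--Backward Minwise Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Asymmetric minwise hashing indexes sets of size at most $M$ so that a record and a query with $a$ common elements collide with probability $a/(2M-a)$. This probability increases with the overlap, but is not proportional to it. Sampling a coordinate gives a proportional probability, $a/D$, which vanishes as the dimension $D$ grows. We ask whether a hash can be both exactly proportional and dimension-free, and at what cost. We propose \emph{forward--backward minwise hashing} (FB-ALSH), whose collision probability is exactly $a/(eM)$. It changes only the query side of the existing scheme. In high dimension, no proportional family exceeds $a/(2M-1)$, and the best \emph{symmetric} one achieves only $\Theta(a/M^2)$. Asymmetry is therefore worth a factor of order $M$. The method also gives exact hashes for one quarter of the Dice and Braun-Blanquet similarities, with no bound on the set sizes, and for $k$-way intersections.
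\end{abstract}

\section{Introduction}

Minwise hashing (minhash)~\cite{Broder} is a standard tool for indexing documents and other sparse binary data. It assigns each set to one bucket, and two sets share a bucket with probability exactly equal to their resemblance. The same table can thus be used to find similar records, to estimate similarity without bias, and to retrieve each record with probability equal to its similarity. This paper is about obtaining the last two properties, up to a known scale factor, for set overlap.

\subsection{Set Overlap and Collision Probabilities}

For $x,q\subseteq\Omega=\{1,\dots,D\}$, write
\[
f_x=|x|,\qquad f_q=|q|,\qquad a=|x\cap q|.
\]
The overlap $a$ is the inner product of the corresponding binary vectors. Shrivastava and Li~\cite{SL} gave two hashes for it. The first samples a coordinate and has collision probability $a/D$, apart from an arbitrarily small chance of accidental collision. The second, \emph{asymmetric minwise hashing} (MH-ALSH), applies to sets of size at most $M$ and has collision probability $a/(2M-a)$.

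The second scheme removes the dimension but loses proportionality. For instance, take $M=5$, the query ``late night thai noodle bar'', and the records
\begin{enumerate}
\item[(i)] ``thai noodle bar open late'',
\item[(ii)] ``night market''.
\end{enumerate}
The overlaps are $4$ and $1$, and the collision probabilities are $2/3$ and $1/9$. The first record is retrieved six times as often as the second, rather than four times as often.

The distortion cannot be undone exactly from a few samples. The expectation of any function of $K$ independent collision indicators is a polynomial $p$ of degree at most $K$ in $R=a/(2M-a)$. If it equals $a=2MR/(1+R)$ for $a=0,\dots,M$, then the nonzero polynomial $(1+R)p(R)-2MR$ has $M+1$ roots. This forces $K\ge M$.

\subsection{The Proportional Hashing Problem}

Let $2\le M\le D$, and let $\mathcal X_M$ be the collection of subsets of $\Omega$ of size at most $M$. A \emph{family} is a random pair of functions $(h,g)$, where $h$ hashes records and $g$ hashes queries. It is \emph{symmetric} if $h=g$.

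\begin{mydef}
A family is \emph{proportional with slope $c$} if
\[
\Pr[h(x)=g(q)]=c\,|x\cap q|\qquad\text{for all }x,q\in\mathcal X_M.
\]
It is \emph{$\epsilon$-proportional} if this holds up to a factor in $[1-\epsilon,1+\epsilon]$. For symmetric families, the condition is imposed only when $x\ne q$.
\end{mydef}

A large slope is desirable. The collision indicator divided by $c$ estimates $a$ without bias and with variance $a(1/c-a)$, and on average $1/(ca)$ tables are probed before a given record appears. Clearly $c=O(1/M)$. We want to know how large $c$ can be, with and without asymmetry.

\subsection{Shortcomings of Existing Approaches}

Exact \emph{affine} collision probabilities are known. Neyshabur, Makarychev and Srebro~\cite{NMS} used Krivine's rounding~\cite{Krivine} to build asymmetric one-bit hashes. For our problem these collide with probability
\begin{equation}\label{eq:krivine}
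\frac12+\frac{a}{2K_RM},\qquad K_R=\frac{\pi}{2\ln(1+\sqrt2)}\approx1.78 .
\end{equation}
This is the closest earlier result. Because of the offset, each probe returns half of the records disjoint from the query, on average. Distance-sensitive hashing~\cite{ACPS} also uses asymmetry to prescribe collision probabilities, including scaled polynomials of the relative Hamming distance. That distance is normalized by $D$, so the dimension reappears.

One can instead allow a set to occupy a random number of buckets. Coordinated sampling and the Chosen Path maps of Christiani and Pagh~\cite{CP} then make the expected number of shared buckets proportional to $a$ or to a power of $a$. This line of work, continued by Ahle and Knudsen~\cite{AK}, gives better search exponents than MH-ALSH. However, choosing one of the buckets by minhash makes the collision probability nonlinear again.

Finally, it is not evident that asymmetry should help. Neyshabur and Srebro~\cite{NS} showed that it is unnecessary in a standard setting of inner product search. Even $a/(2M-a)$ has a symmetric realization on distinct sets: pad every set with dummy elements of its own.

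\subsection{Our Contributions}

We first determine the power of symmetric families. Their best $\epsilon$-proportional slope is
\[
\Theta\Big(\frac1D+\frac1{M^2}+\frac1{M\ln(1/\epsilon)}\Big)
\]
(Theorem~\ref{thm:sym}). In particular, the sampling hash of~\cite{SL} is within a constant factor of the best exactly proportional symmetric family whenever $D\le M^2$.

We then propose FB-ALSH, which is exactly proportional with slope $1/(eM)$ (Theorem~\ref{thm:main}). The record takes the first event of a random process, and the query takes the last event before a deadline. Compared with~\eqref{eq:krivine}, the offset is zero and the slope is larger. Records are hashed exactly as in MH-ALSH.

The construction extends in two directions. It realizes one quarter of the Dice similarity and one quarter of the Braun-Blanquet similarity, although no dimension-free multiple of either has a symmetric hash (Corollary~\ref{cor:dice}). For every fixed $k$, it also gives $k$-way collisions proportional to the $k$-way intersection, with slope of the optimal order $1/M$ (Theorem~\ref{thm:kway}).

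Lastly, we study the constant. As $D\to\infty$, no family has slope above $1/(2M-1)$. The constant $1/e$ is asymptotically optimal among schemes that use one permutation for records and another for queries, but it can be slightly exceeded outside that class (Theorems~\ref{thm:upper}--\ref{thm:beyond}). We do not determine the best constant in general. Our results concern exact collision probabilities, and we claim no new search exponent.

\section{Background}

\subsection{Minhash and MH-ALSH}

Minhash gives each element $i$ an independent value $E_i$ from a continuous distribution and maps $x$ to $\min_{i\in x}E_i$. Its collision probability is $a/(f_x+f_q-a)$.

MH-ALSH~\cite{SL} adds two disjoint blocks of $M$ dummy elements to the universe. The transformation $P$ fills a record up to size $M$ from the first block, and $Q$ fills a query up to size $M$ from the second. Thus
\[
|P(x)|=|Q(q)|=M,\qquad |P(x)\cap Q(q)|=a,
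\]
and minhash is applied to $P(x)$ and $Q(q)$.

\subsection{Poisson Clocks}

Give every element, including the dummies, an independent Poisson process of rate one on $(0,\infty)$. We call its points \emph{arrivals}. The arrivals of a set are those of its elements. Almost surely, all arrival times are distinct. If $E_i$ is the first arrival of $i$, then the minhash of a set is its first arrival time. This representation is standard; see, for example,~\cite{AS}.

Arrivals in disjoint time intervals are independent. We also use the Mecke formula.

\begin{fact}[{\cite[Chapter 4]{LP}}]\label{fact:mecke}
For a Poisson process $\Pi$ with a diffuse $\sigma$-finite intensity $\nu$ and a measurable $F\ge0$,
\[
\E\sum_{\omega\in\Pi}F(\omega,\Pi\setminus\{\omega\})=\int\E F(\omega,\Pi)\,d\nu(\omega).
\]
\end{fact}

A hash may \emph{abstain} by returning a symbol that nothing else matches. An asymmetric family needs one such symbol for each side. A symmetric family uses one for each set.

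\subsection{Functions of Random Sets}

A $p$-biased set $x$ contains each element independently with probability $p$. A $\tau$-correlated copy $y$ retains each coordinate of $x$ with probability $\tau$ and resamples it otherwise.

\begin{fact}[{\cite[Chapter 8]{OD}}]\label{fact:fourier}
Every $\phi:\{0,1\}^D\to\mathbb R$ has an orthogonal decomposition $\phi=\sum_j\phi_j$, where $\phi_j$ is a linear combination of products of $j$ distinct factors $x_i-p$. Moreover, $\E[\phi(y)\mid x]=\sum_j\tau^j\phi_j(x)$.
\end{fact}

\section{Symmetric Hashing with Proportional Collisions}

We begin with what can be done without asymmetry.

\begin{theorem}\label{thm:sym}
Let $2\le M\le D$ and $0\le\epsilon\le1/2$. The largest slope of a symmetric $\epsilon$-proportional family is
\begin{equation}\label{eq:sym}
\Theta\Big(\frac1D+\frac1{M^2}+\frac1{M\ln(1/\epsilon)}\Big),
\end{equation}
with absolute implied constants. The last term is read as zero when $\epsilon=0$. The upper bound on $c\ge0$ remains valid if we only assume that, for some offset $b$,
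\begin{equation}\label{eq:affine}
\big|\Pr[h(x)=h(y)]-b-c|x\cap y|\big|\le2\epsilon\qquad\text{for all distinct }x,y\in\mathcal X_M.
\end{equation}
\end{theorem}

\subsection{Constructions by Sampling}

For slope $1/D$, follow~\cite{SL}: draw one element, put all sets containing it into one bucket, and let the others abstain.

For the remaining terms, draw a $p$-biased set $Z$ and fix an integer $k$. If $|x\cap Z|\le k$, return each element of $x\cap Z$ with probability $1/k$, using independent coins for different sets. In all other cases, abstain. With $p=1$ and $k=M$, distinct sets collide with probability exactly $a/M^2$.

Now take $k\le M$ and $p=k/(2eM)$. Given that a particular element of $x$ is in $Z$, the probability that $|x\cap Z|>k$ is at most $(Mp)^k/k!\le2^{-k}$. The collision probability is therefore $a/(2ekM)$ times a factor in $[1-2^{1-k},1]$. Choosing $k=\lceil\log_2(2/\epsilon)\rceil$ gives the third term of~\eqref{eq:sym}. If this $k$ exceeds $M$, the third term is $O(1/M^2)$ anyway.

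\subsection{Shortcomings of Symmetry}

To prove the upper bound, we show that a nearly affine collision probability makes a smoothed version of the hash nearly linear. A bounded, nearly linear function of a sparse random set has little variance.

O'Donnell, Wu and Zhou~\cite{OWZ} used the noise stability of hashes in this way to bound search exponents. The conflict between boundedness and linearity also underlies the logarithmic gaps for quadratic programs in~\cite{ABHKS}. We need the following form of it. Its tail estimate is the classical Hoffmann-J\o rgensen iteration.

\begin{lemma}\label{lem:linear}
Let $G:\{0,1\}^D\to[-1,1]$ have the $p$-biased decomposition $\sum_jG_j$. Put $V=\E G_1^2$ and $W=\sum_{j\ge2}\E G_j^2$. For every $\theta\ge1$,
\[
V\le48p+12/\theta+8e^{5\theta}W.
\]
\end{lemma}

\begin{proof}
Since $V\le1$, we may assume $4We^{5\theta}\le1/2$. Write $G_1=\sum_iw_i(x_i-p)$. Then $w_i=\E[G\mid x_i=1]-\E[G\mid x_i=0]$, so $|w_i|\le2$.

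Let $x'$ be an independent copy of $x$, and set $Y_n=\sum_{i\le n}w_i(x_i-x_i')$ and $Y=Y_D$. The difference between $Y$ and $G(x)-G(x')\in[-2,2]$ has second moment $2W$. Hence $\Pr[|Y|>3]\le2W$, and by symmetry $\Pr[Y>3]\le W$. For every $m$,
\[
\Pr\Big[\max_{n\ge m}(Y_n-Y_m)>3\Big]\le2\Pr[Y-Y_m>3]\le4\Pr[Y>3]\le4W.
\]
The first step is L\'evy's maximal inequality. The second holds because $Y_m$ is symmetric and independent of $Y-Y_m$.

When the partial sums first exceed $5j$, they are at most $5j+2$, so they must gain more than $3$ to exceed $5(j+1)$. Induction gives $\Pr[\max_nY_n>5j]\le(4W)^j$. Consequently,
\[
\E e^{\theta Y}\le\sum_{j\ge0}e^{5\theta(j+1)}(4W)^j\le2e^{5\theta}\le e^{6\theta}.
\]

On the other hand, $\E e^{\theta Y}=\prod_i\big(1+r(\cosh\theta w_i-1)\big)$ with $r=2p(1-p)$. For $u\ge0$,
\[
\ln\big(1+r(\cosh u-1)\big)\ge\tfrac14\min\{ru^2,u\}.
\]
Indeed, if $ru^2\le2$, the left side is at least $\ln(1+ru^2/2)\ge ru^2/4$. Otherwise $r>2/u^2$, and the argument of the logarithm is at least
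\[
2+\sum_{j\ge1}\frac{2u^{2j}}{(2j+2)!}\ge2\cosh(u/4)\ge e^{u/4}.
\]

It follows that $\sum_i\min\{r\theta^2w_i^2,\theta|w_i|\}\le24\theta$. The indices at which the first term is the minimum contribute at most $12/\theta$ to $V=\frac r2\sum_iw_i^2$. The other indices satisfy $\sum|w_i|\le24$ and contribute at most $24r\le48p$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sym}]
An $\epsilon$-proportional family has $(1-\epsilon)ca\le1$ on distinct sets, so it satisfies~\eqref{eq:affine} with $b=0$. Assume~\eqref{eq:affine}. Pairs with overlaps $0$ and $M-1$ show that $-1\le b\le2$ and $c\le3/(M-1)\le6/M$.

Extend $h$ arbitrarily to all subsets of $\Omega$. Give every hash value an independent uniform sign, and let $\phi(x)$ be the sign of $h(x)$. Take $p=M/(4D)$, and put $W_j=\E\phi_j^2$, averaging also over $h$ and the signs. By Fact~\ref{fact:fourier}, a $\tau$-correlated pair collides with probability
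\[
S(\tau)=\sum_jW_j\tau^j .
\]

Let $\tau\le1/4$. Condition~\eqref{eq:affine} applies unless $x=y$, $|x|>M$ or $|y|>M$. These events have total probability at most $e^{-9M/32}+2(e/4)^M$. On them, the left side of~\eqref{eq:affine} is at most $3+6|x|/M$, which has bounded second moment. Cauchy--Schwarz therefore gives an absolute constant $C>0$ such that
\[
\big|S(\tau)-b-cD\big(p^2+\tau p(1-p)\big)\big|\le\delta:=2\epsilon+Ce^{-M/8}.
\]
Taking a second difference,
\[
\frac12\sum_{j\ge2}4^{-j}W_j\le S(1/4)-2S(1/8)+S(0)\le4\delta.
\]
Taking a first difference,
\[
\frac{3cM}{64}\le\frac{cDp(1-p)}4\le S(1/4)-S(0)+2\delta\le\frac{W_1}4+10\delta.
\]

The function $G=\sum_j2^{-j}\phi_j$ is a conditional expectation of $\phi$, so it takes values in $[-1,1]$. Applying Lemma~\ref{lem:linear} and averaging gives $W_1/4\le48p+12/\theta+64e^{5\theta}\delta$. If $\delta\le e^{-10}$, choose $\theta=\frac1{10}\ln(1/\delta)$ to obtain
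\[
cM=O\Big(\frac MD+\frac1{\ln(1/\delta)}\Big)=O\Big(\frac MD+\frac1M+\frac1{\ln(1/\epsilon)}\Big).
\]
If $\delta>e^{-10}$, then $\min\{M,\ln(1/\epsilon)\}=O(1)$, and the bound $c\le6/M$ suffices.
\end{proof}

\section{Forward--Backward Minwise Hashing (FB-ALSH)}

Under minhash, a common element produces a collision if it beats its competitors in both sets. These two contests are positively correlated, because other common elements take part in both. This correlation causes the $-a$ in the denominator $2M-a$. We remove it by holding one contest in the past and the other in the future.

\subsection{The New ALSH}

Define
\begin{align*}
h(x)&=\text{the time of the first arrival of }P(x),\\
g(q)&=\text{the time of the last arrival of }Q(q)\text{ in }(0,1/M].
\end{align*}
The query abstains if it has no arrival in this window.

\begin{theorem}\label{thm:main}
For all $x,q\in\mathcal X_M$,
\[
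\Pr[h(x)=g(q)]=\frac{|x\cap q|}{eM}.
\]
\end{theorem}

\begin{proof}
Put $\ell=1/M$. A collision occurs exactly when a common element has an arrival at some $t\le\ell$, the set $P(x)$ has no arrival in $(0,t)$, and $Q(q)$ has none in $(t,\ell]$. At most one arrival qualifies. The two intervals are disjoint, so their conditions are independent whatever the overlap. By Fact~\ref{fact:mecke}, the probability is
\begin{equation}\label{eq:main}
a\int_0^\ell e^{-Mt}e^{-M(\ell-t)}\,dt=a\ell e^{-M\ell}=\frac a{eM}.\qedhere
\end{equation}
\end{proof}

For $D\ge M^2$, Theorems~\ref{thm:sym} and~\ref{thm:main} show that the best asymmetric and symmetric slopes differ by a factor $\Theta(M)$.

Concatenating $j$ copies of the hash would give $(a/M)^j$ with a loss of $e^j$. In fact, the factor $e$ need only be paid once.

\begin{corollary}
Let $\Phi(z)=\sum_{j\ge0}p_jz^j$, where $p_j\ge0$ and $\sum_jp_j=1$. Some family on $\mathcal X_M$ has collision probability exactly $\Phi(a/M)/e$.
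\end{corollary}

\begin{proof}
Draw $j$ with probability $p_j$. The Cartesian powers $x^j$ and $q^j$ have size at most $M^j$ and overlap $a^j$. Apply the construction to them, with $M^j$ in place of $M$.
\end{proof}

Theorem~\ref{thm:main} also extends to nonnegative vectors of $\ell_1$ norm at most $M$. Represent $x$ by the region $\{(i,s):0<s\le x_i\}$, pad it to measure $M$, and use a Poisson process in space and time. The calculation~\eqref{eq:main} then gives $\sum_i\min\{x_i,q_i\}/(eM)$.

\subsection{Faster Sampling and Short Queries}\label{sec:fast}

The function $h$ is the record hash of MH-ALSH. If the index uses independent uniform values $U_i$, we simply read them as $E_i=-\ln(1-U_i)$. The query needs only these values:
\begin{enumerate}
\item Count the number $k$ of elements $i\in q$ with $E_i\le1/M$. Abstain if $k=0$.
\item Let $t$ be the largest of these $k$ values. Return $t$ with probability
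\[
\exp\big(-(M-f_q+k)(1/M-t)\big),
\]
and abstain otherwise.
\end{enumerate}
Given the first arrivals of the elements of $\Omega$, this is the probability that the $k$ elements and the query's dummies have no arrival in $(t,1/M]$, that is, that $g(q)=t$. No other output of $g$ can match a record. Theorem~\ref{thm:main} therefore holds for this rule, which takes $O(f_q)$ time.

For a fixed query, we may be content with a slope that depends on $f_q$. If $0<f_q<M$, omit the query's padding and use the deadline $\ell=\ln(M/f_q)/(M-f_q)$. The collision probability becomes
\begin{equation}\label{eq:short}
a\int_0^\ell e^{-Mt-f_q(\ell-t)}\,dt=\frac aM\,r^{r/(1-r)},\qquad r=\frac{f_q}M.
\end{equation}
The factor $r^{r/(1-r)}$ tends to one as $r\to0$.

\subsection{Removing the Sparsity Bound}

Each side can also ignore some arrivals, and thereby control how likely it is to select an arrival at a given time. The acceptance rule below is a continuous version of the one in Alaei's magician problem~\cite{Alaei}. We run it in opposite directions on the two sides.

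\begin{theorem}\label{thm:profile}
For all nonempty $x,q$, let $A_x,B_q:(0,\infty)\to[0,1]$ be measurable functions satisfying
\[
A_x(t)\le F_x(t):=1-f_x\int_0^tA_x,\qquad B_q(t)\le H_q(t):=1-f_q\int_t^\infty B_q .
\]
Then some family has collision probability $a\int_0^\infty A_x(t)B_q(t)\,dt$.
\end{theorem}

\begin{proof}
Almost everywhere, $F_x'\ge-f_xF_x$ and $H_q'\le f_qH_q$. Since $F_x(0)=H_q(\infty)=1$, both functions are positive on $[0,\infty)$.

Attach two independent uniform marks to every arrival. The first makes an arrival at time $t$ eligible for $x$ with probability $A_x(t)/F_x(t)$. The second makes it eligible for $q$ with probability $B_q(t)/H_q(t)$. The record returns the time of its first eligible arrival, and the query returns the time of its last. A side with no eligible arrival abstains.

The probability that $x$ has no eligible arrival before $t$ is $\exp(-f_x\int_0^tA_x/F_x)=F_x(t)$. Likewise, $q$ has none after $t$ with probability $H_q(t)$. Since $H_q(0)>0$, the query has finitely many eligible arrivals almost surely. The two events are independent, so Fact~\ref{fact:mecke} gives the collision probability
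\[
a\int_0^\infty\frac{A_x}{F_x}\,\frac{B_q}{H_q}\,F_xH_q\,dt.\qedhere
\]
\end{proof}

The Dice similarity is $2a/(f_x+f_q)$, and the Braun-Blanquet similarity is $a/\max\{f_x,f_q\}$. Charikar~\cite{Charikar} showed that the former has no exact symmetric hash. Chierichetti, Kumar, Panconesi and Terolli~\cite{CKPT} studied how well symmetric hashes approximate both. Asymmetry makes both exact up to scale.

\begin{corollary}\label{cor:dice}
On all nonempty subsets of $\Omega$, there are families with collision probabilities
\[
\frac14\cdot\frac{2a}{f_x+f_q}\qquad\text{and}\qquad\frac14\cdot\frac a{\max\{f_x,f_q\}}.
\]
In the first family, records are hashed by plain minhash. For neither similarity is there a constant $\kappa>0$ such that $\kappa$ times the similarity has a symmetric realization for every $D$, even on distinct sets only.
\end{corollary}

\begin{proof}
For Dice, take $A_x(t)=e^{-f_xt}$ and $B_q(t)=\frac12e^{-f_qt}$. Here $A_x=F_x$, so the record takes its first arrival. For Braun-Blanquet, take $A_x=\frac12\one_{(0,1/f_x]}$ and $B_q=\frac12\one_{(0,1/f_q]}$.

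Suppose that symmetric realizations exist for some $\kappa$. Start with a universe of size $M^2$, and pad every set in $\mathcal X_M$ to size $M$ with dummies of its own. Hashing the padded sets gives a symmetric proportional family with slope $\kappa/M$. Theorem~\ref{thm:sym} forces $\kappa=O(1/M)$ for every $M$, a contradiction.
\end{proof}

\subsection{Multiway Intersections}

Shrivastava and Li~\cite{SL} suggested extending asymmetric minhash to three or more sets. For proportional hashing there is an obstacle: time has only two directions, and parties that scan in the same direction are correlated. We cancel their correlation recursively. Using a power series to cancel a nonlinearity is Krivine's idea~\cite{Krivine}. Here the two directions halve the number of parties that each correction must handle.

For $T:\mathcal X_M^k\to\mathbb R$, let $\|T\|$ be the least value of $\sum_j|\lambda_j|$ over representations
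\[
T(x_1,\dots,x_k)=\sum_j\lambda_j\prod_{r=1}^k\phi_{j,r}(x_r),\qquad\phi_{j,r}:\mathcal X_M\to\{-1,1\}.
\]
This is the projective tensor norm. It satisfies $\|1\|=1$ and $\|TT'\|\le\|T\|\|T'\|$, and adding unused arguments does not increase it. Its unit ball consists of the averages of products of signs.

\begin{lemma}\label{lem:norm}
Let $k\ge2$, and let party $r$ hold $x_r$.
\begin{enumerate}
\item[(a)] For any random tuple of hashes, $\Pr[h_1(x_1)=\dots=h_k(x_k)]$ has norm at most one.
\item[(b)] If $\|S\|\le1$, there is a test in which each party sees only its own set and shared randomness, and all parties accept with probability $2^{-k}(1+S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi$ be uniform among the vectors in $\{-1,1\}^k$ with product one. The product over any nonempty proper subset of its coordinates has mean zero.

For (a), draw an independent copy $\xi(v)$ for each hash value $v$. Given the hashes, the mean of $\prod_r\xi_r(h_r(x_r))$ is one if they all agree, and zero otherwise.

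For (b), write $S=\E\prod_r\phi_r(x_r)$, and let party $r$ accept if $\phi_r(x_r)=\xi_r$. All accept with probability $2^{1-k}\Pr[\prod_r\phi_r(x_r)=1]=2^{-k}(1+S)$.
\end{proof}

\begin{theorem}\label{thm:kway}
For every $k\ge2$, there is a random tuple of hashes such that, for all $x_1,\dots,x_k\in\mathcal X_M$,
\[
\Pr[h_1(x_1)=\dots=h_k(x_k)]=\frac{|x_1\cap\dots\cap x_k|}{64^{k-1}M}.
\]
\end{theorem}

\begin{proof}
Put $L_s=64^{s-1}M$ and $j=\lceil k/2\rceil<k$. We use induction on $k$. For $s\le j$, the size of an intersection of $s$ of the sets has norm at most $L_s$. This is immediate for $s=1$, and follows from the induction hypothesis and Lemma~\ref{lem:norm}(a) for $s\ge2$. By inclusion--exclusion, both
\[
U=|x_1\cup\dots\cup x_j|\qquad\text{and}\qquad U'=|x_{j+1}\cup\dots\cup x_k|
\]
have norm at most $2^jL_j$.

Set $\ell=2^k/L_k$ and $T_t=tU+(\ell-t)U'$ for $0<t\le\ell$. With $i=k-j\ge1$, we have $k+j\le3i+2$, so
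\[
\|T_t\|\le2^{k+j}/64^{i}\le1/2,\qquad\|e^{T_t}-1\|\le e^{1/2}-1<1.
\]
Attach to each arrival at time $t$ independent shared randomness for the test of Lemma~\ref{lem:norm}(b), with $S=e^{T_t}-1$. The exponential series gives a choice of this test that is measurable in $t$.

The first $j$ parties select their first arrival in $(0,\ell]$, and the others select their last. Each party returns the selected time if it accepts that arrival's test, and otherwise abstains. An arrival at time $t$ belonging to all $k$ sets is selected by everyone with probability $e^{-T_t}$. It is then accepted by everyone with probability $2^{-k}e^{T_t}$. By Fact~\ref{fact:mecke}, the slope is $2^{-k}\ell=1/L_k$.
\end{proof}

Taking all the sets equal shows that no slope can exceed $1/M$. The dependence on $M$ is therefore optimal.

\section{Theoretical Comparisons}

Table~\ref{tab} lists the schemes for which a single collision indicator yields an unbiased estimate of $a$. Since $e<K_R^2$, FB-ALSH has smaller variance than the one-bit scheme~\eqref{eq:krivine} at every overlap, although its hash values are longer. In the rest of this section we compare it with all possible families.

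\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline\hline
Scheme & Symmetric & Collision probability & Variance\\
\hline
Coordinate sampling~\cite{SL} & yes & $a/D$ & $Da-a^2$\\
Independent selection (Section 3.1) & yes & $a/M^2$ & $M^2a-a^2$\\
Krivine rounding~\cite{NMS} & no & $1/2+a/(2K_RM)$ & $K_R^2M^2-a^2$\\
FB-ALSH & no & $a/(eM)$ & $eMa-a^2$\\
\hline\hline
\end{tabular}
\caption{Exact collision probabilities, and variances of the resulting unbiased estimates.}\label{tab}
\end{table}

\subsection{Comparison with Arbitrary Families}

In the next two theorems and their proofs, $o(1)$ refers to $D\to\infty$ with the set sizes fixed.

\begin{theorem}\label{thm:upper}
If a family has collision probability $ca$ on all records of size $M$ and queries of size $n\ge1$, then
\[
c\le\frac1{M+n-1}+o(1).
\]
\end{theorem}

\begin{proof}
Almost surely, no disjoint pair collides. Fix a pair $(h,g)$ with this property. We sample sets as tuples of independent uniform elements, and let both hashes abstain on tuples with repetitions.

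Let $p_i(v)$ be the probability that a record with first entry $i$ has hash value $v$. Define $r_i(v)$ in the same way for queries. A record and a query that share a uniform first entry, and are otherwise independent, collide with probability
\begin{equation}\label{eq:one}
\E_i\sum_vp_i(v)r_i(v).
\end{equation}
The average of~\eqref{eq:one} over the family is $c+o(1)$.

Put $\eta=D^{-1/3}$, and say that $i$ \emph{owns} $v$ if $p_i(v)\ge\eta$ and $r_i(v)\ge\eta$. Suppose that distinct $i$ and $j$ own $v$. An independent record and query with first entries $i$ and $j$ then collide with probability at least $\eta^2$, but intersect with probability at most $Mn/D$. This is impossible for large $D$, so each value has at most one owner.

Let $p(i)$ and $r(i)$ be the masses that $p_i$ and $r_i$ give to values owned by $i$. The other values contribute at most $2\eta$, so~\eqref{eq:one} is at most $\E_i[p(i)r(i)]+2\eta$.

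Let $X_1,X_2,\dots$ be independent uniform elements. For every $w:\Omega\to[0,\infty)$,
\begin{equation}\label{eq:border}
M\,\E_i[p(i)w(i)]=\E\sum_{j\le M}w(X_j)\one[X_j\text{ owns }h(X_1,\dots,X_M)]\le\E\max_{j\le M}w(X_j).
\end{equation}
The same holds with $r,n,g$ in place of $p,M,h$. (This is the easy direction of Border's condition for auctions~\cite{Border}.)

Number the elements so that $r$ is nonincreasing, and put $w(i)=(1-(i-1)/D)^{M-1}$. The minimum of $M$ uniform elements equals $i$ with probability at most $Mw(i)/D$. Applying~\eqref{eq:border} on each side in turn gives
\begin{align*}
\E_i[p(i)r(i)]&\le\frac1M\E\max_{j\le M}r(X_j)\le\E_i[r(i)w(i)]\le\frac1n\E\max_{j\le n}w(X_j)\\
&=\int_0^1(1-u)^{M+n-2}\,du+o(1).
\end{align*}
The error terms do not depend on $(h,g)$, and the integral equals $1/(M+n-1)$.
\end{proof}

For large $M$, FB-ALSH is thus within a factor of about $e/2\approx1.36$ of the best dimension-free slope. For queries much shorter than the records, the slope in~\eqref{eq:short} is asymptotically optimal.

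\subsection{Comparison with Two-Permutation Families}

A \emph{two-permutation family} draws two orders $\pi,\sigma$ of $\Omega$ and a set $A\subseteq\Omega$ from an arbitrary joint distribution. A collision occurs when the $\pi$-first element of $x$ equals the $\sigma$-first element of $q$ and belongs to $A$. Minhash is the case $\pi=\sigma$ and $A=\Omega$.

On sets of size $M$, FB-ALSH is also of this form. The order $\pi$ sorts by first arrival. The order $\sigma$ sorts by decreasing last arrival in the window, with elements that have none placed at the end. The set $A$ consists of the elements with exactly one arrival in the window.

\begin{theorem}\label{thm:perm}
If a two-permutation family has collision probability $ca$ on all pairs of sets of size $M\ge4$, then
\[
c\le\frac1{eM}+O\Big(\frac{\ln^3M}{M^2}\Big)+o(1).
\]
\end{theorem}

\begin{proof}
For an element $i$, let $u_i$, $v_i$ and $w_i$ be the fractions of $\Omega$ that precede it in $\pi$, in $\sigma$, and in both. Put
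\[
\alpha_i=(1-u_i)(1-v_i),\qquad\beta_i=1-u_i-v_i+w_i.
\]
Expectations below are over the family and a uniform $i$. Take a random pair of sets with overlap $a$, and condition on which common element is to win. Sampling the other elements with replacement changes probabilities by $o(1)$, so
\begin{equation}\label{eq:moments}
\E[\one_A\,\alpha^{M-a}\beta^{a-1}]=c+o(1)\qquad(1\le a\le M).
\end{equation}
The second difference over $a=1,2,3$ gives $\E[\one_A\,\alpha^{M-3}(w-uv)^2]=o(1)$.

Let $\eta=2\ln M/(M-1)<1$, $V=\{i\in A:u_i,v_i\le\eta\}$ and $\mu=|V|/D\le\eta+1/D$. On $V$ we have $\alpha\ge(1-\eta)^2$. Hence $\E[\one_V|w-uv|]=o(1)$, and
\[
\E[\one_Vw]\le\eta^3+o(1).
\]

For $i\in V$, let $d_i$ be $1/D$ times the number of elements of $V$ that follow $i$ in both orders. Counting pairs shows that $\sum_Vd_i\le\sum_Vw_i$. Since $\beta_i$ is the fraction of elements that precede $i$ in neither order, $\beta_i\le1-\mu+d_i+1/D$. For $i\in A\setminus V$, we have $\beta_i^{M-1}\le(1-\eta)^{M-1}\le M^{-2}$.

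Now use~\eqref{eq:moments} with $a=M$. The function $z^{M-1}$ is increasing and $M$-Lipschitz on $[0,1]$, so
\[
c\le\max_{0\le\mu\le1}\mu(1-\mu)^{M-1}+M\eta^3+M^{-2}+o(1).
\]
The maximum is attained at $\mu=1/M$ and equals $1/(eM)+O(M^{-2})$.
\end{proof}

The restriction to orders in Theorem~\ref{thm:perm} is necessary. A cyclic preference does slightly better.

\begin{theorem}\label{thm:beyond}
There is an absolute constant $\gamma>1/e$ such that a proportional family with slope $\gamma/M$ exists for all $M$ and $D$.
\end{theorem}

\begin{proof}
Start from FB-ALSH, and rescale time so that the window is $(0,1]$ and each padded set has arrival rate one. Common arrivals have rate $z=a/M$. Theorem~\ref{thm:main} and Lemma~\ref{lem:norm}(a) give $\|z\|\le e$. The remainders in the power series below are therefore bounded in this norm, with absolute constants.

Fix a small $\delta>0$, and choose disjoint subintervals $I$ and $J$ of the window, of lengths $\lambda=\sqrt{2\delta^3}$ and $3\delta$. Each side finds its usual arrival. If that arrival lies in $I$ or $J$, the side chooses again among its arrivals in the same interval, by the rules below.

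Collisions outside $I\cup J$ still have total probability $(z/e)(1-\lambda-3\delta)$. A collision inside one of the two intervals, of length $s$, requires that the record have no arrival before it and the query none after it. This has probability $e^{s-1}$, independently of what happens inside.

In $I$, both sides take their first arrival. The contribution to the collision probability is
\[
\frac ze\int_0^\lambda e^{\lambda-(2-z)t}\,dt=\frac ze\big(\lambda+\delta^3z+O(\delta^4)\big).
\]

Divide $J$ into cells $J_0,J_1,J_2$ of length $\delta$, indexed modulo three. If a side occupies one or two cells, its rule is as follows. The record takes its first arrival in the unique occupied cell $J_r$ for which $J_{r-1}$ is unoccupied. The query takes its last arrival in the unique occupied cell $J_r$ for which $J_{r+1}$ is unoccupied. Since $J_{r-1}\ne J_{r+1}$, each $r$ contributes $e^{3\delta-1}\cdot z\delta e^{-3\delta}=z\delta/e$.

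A query that occupies all three cells abstains, whereas such a record takes its first arrival in $J_0$. This gives an additional collision when the two choices in $J_0$ agree, the record occupies $J_2$, and only the record occupies $J_1$. The contribution is
\[
e^{3\delta-1}\cdot z\delta e^{-\delta}\cdot(1-e^{-\delta})\cdot e^{-\delta}\big(1-e^{-(1-z)\delta}\big)=\frac ze\big(\delta^3(1-z)+O(\delta^4)\big).
\]
The terms $\delta^3z$ and $\delta^3(1-z)$ add up to a constant. The total collision probability is therefore $(z/e)(1+\delta^3+R)$, with $\|R\|=O(\delta^4)$.

It remains to cancel $R$. By the geometric series,
\[
T=\Big(1+\frac R{1+\delta^3}\Big)^{-1}-1
\]
has norm at most $C\delta^4$ for an absolute constant $C>0$. Put $\eta=4C\delta^4$. Using fresh shared randomness, with probability $\eta$ run the test of Lemma~\ref{lem:norm}(b) with $S=(4/\eta)(1-3\eta/4)T$, and let a side that rejects abstain. This multiplies the collision probability by
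\[
1-\eta+\eta(1+S)/4=(1-3\eta/4)(1+T).
\]
The result is exactly $(z/e)(1+\delta^3)(1-3C\delta^4)$. For a sufficiently small fixed $\delta$, the coefficient of $z$ exceeds $1/e$.
\end{proof}

\section{Conclusion and Future Work}

Padding removes the set sizes from the collision probability of minhash. Reversing the direction in which the query scans removes the remaining nonlinearity. The resulting hash collides with probability exactly $a/(eM)$ and can be used with an existing MH-ALSH index. In high dimension, every symmetric hash with proportional collisions loses a factor of order $M$.

\medskip
\noindent\textbf{Future work:} For large $M$, the best dimension-free slope, multiplied by $M$, lies between a constant strictly greater than $1/e$ and $1/2+o(1)$. Its exact value is open. We also do not know whether the exponential dependence on $k$ in Theorem~\ref{thm:kway} is necessary. Finally, our analysis assumes fully random hash values, and we have not evaluated the scheme on data.

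\end{document}
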